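# Reduced Minors and Characteristic Polynomial Assignment for Multidimensional Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mori showed that a causal plant over a commutative ring is stabilizable exactly when a certain ideal $\mathfrak q$, which generalizes the ideal of reduced minors, is the whole ring. We ask what feedback can achieve when $\mathfrak q$ is proper: is every nonzero element of $\mathfrak q$, or of some power of $\mathfrak q$, a closed-loop characteristic polynomial? We answer this for polynomial rings in $d$ variables over a field of characteristic zero. For $d=2$, every nonzero element of $\mathfrak q^2$ is one, for plants of every size, and $\mathfrak q^2$ cannot be replaced by $\mathfrak q$. For $d\ge3$, there are plants for which no power of $\mathfrak q$ has this property. For all $d\ge2$, every nonzero $f\in\mathfrak q^d$ is a common denominator of a closed loop whose characteristic polynomial divides $f^{d-1}$. The multiplicity $d-1$ is optimal for $d=2,3$. In general it cannot be lowered below $d/2-1$, even on higher powers of $\mathfrak q$.

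## Keywords

Linear systems, Pole assignment, Reduced minors, Multidimensional systems, Systems over rings

## 1. Introduction

The subject of this paper is pole assignment in the coordinate-free approach, where transfer functions are fractions over a commutative ring $\mathcal A$ and no coprime factorization is assumed.

Over unique factorization domains, Sule [17] characterized stabilizability by elementary factors and by reduced minors. Lin [9] gave a criterion of the second kind for multidimensional systems. Mori and Abe [12] extended the elementary factors to commutative rings, and Mori [11] did the same for the reduced minors. He attached to a causal plant a sum $\mathfrak q$ of quotient ideals and proved that the plant is stabilizable if and only if $\mathfrak q=\mathcal A$. He also showed that the full-size minor ideal of a closed loop is isomorphic to the product of those of the plant and the controller, *even if the controller does not stabilize*.

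This last result invites a study of the case $\mathfrak q\ne\mathcal A$, which is common. For $\mathcal A=\mathbb R[z_1,\dots,z_d]$, the equality $\mathfrak q=\mathcal A$ means that the closed loop can be given a finite impulse response, and this can fail even for a plant with no poles in the closed unit polydisc. As we shall see, the closed-loop characteristic polynomials lie in $\mathfrak q$ and generate it. With several inputs and outputs they need not form an ideal, because the minors of a controller obey the Plücker relations. So we ask:

> Is every nonzero element of $\mathfrak q$, or at least of some power of $\mathfrak q$, a closed-loop characteristic polynomial?

The closest earlier works known to us are the following. Bisiacco, Fornasini and Marchesini [1] characterized the *zero sets* of closed-loop polynomials of 2-D systems. Šebek [15] assigned invariant polynomials to multivariable $n$-D systems through matrix polynomial equations. The standard construction makes the closed-loop denominator matrix equal to $f$ times the identity. It thus realizes a power of $f$ whose exponent grows with the size of the plant. We know of no earlier result that realizes a whole power of the ideal for all 2-D plants, or that rules this out in more variables.

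We have two aims. The first is to show that the exponent is bounded by the number of variables alone: $f^{d-1}$ is a closed-loop characteristic polynomial for every nonzero $f\in\mathfrak q^d$, where $d\ge2$ (Theorem 5.2 and Corollary 5.3). In particular, the question has a positive answer in two variables, with the optimal power $\mathfrak q^2$. The second is to show that, in characteristic zero, the answer is negative from three variables on. For plants having a matrix fraction that loses rank at only finitely many points, we prove an alternative: either all of $\mathfrak q$ can be assigned, or no power of it can (Theorem 6.1).

Several ideas are borrowed. Closed loops are treated as projectors, as in [13], and are patched as in [11, 12]. Reducing the number of inputs by a general constant feedback is a classical device [2], and it is related to the generic Bourbaki ideals of [16]. The link between factoriality of a hypersurface and determinantal representations of its equation is classical (see [5]), and the factorial hypersurfaces we use are Samuel's [14]. Bruns [4] used the generalized principal ideal theorem to bound ranks of Cohen–Macaulay modules on hypersurfaces. Lemma 6.4(ii) is a bound of the same kind for rectangular matrices.

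Section 2 fixes the notation and the problem, and Section 3 recalls known results. Section 4 relates $\mathfrak q$ to closed loops. Section 5 contains the positive results and Section 6 the obstructions.

## 2. Preliminaries

### 2.1. Notations

**Rings.** Throughout, $k$ is an infinite field with algebraic closure $\bar k$, $\mathcal A$ is an integral domain containing $k$, and $\mathcal F$ is its field of fractions. For an $\mathcal A$-submodule $\mathfrak a$ of $\mathcal F$, put $\mathfrak a^{-1}=\{x\in\mathcal F\mid x\mathfrak a\subset\mathcal A\}$. The integral closure of an ideal $\mathfrak b$ is written $\overline{\mathfrak b}$.

**Matrices.** The identity matrix of size $m$ is $E_m$. For a matrix $G$ over $\mathcal F$, let $M(G)$ be the $\mathcal A$-module generated by $1$ and the minors of $G$ of all sizes. Put
$$
\Lambda(G)=\{a\in\mathcal A\mid aG\text{ is over }\mathcal A\},\qquad \chi(G)=M(G)^{-1}.
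$$
These are ideals of $\mathcal A$ with $\chi(G)\subset\Lambda(G)$. Both commute with localization. Neither changes if we add to $G$ a matrix over $\mathcal A$, or multiply $G$ by unimodular matrices.

We call $\chi(G)$ the *characteristic ideal* of $G$. Over a unique factorization domain it is generated by the least common denominator of all minors of $G$. This generator, defined up to a unit, is the *characteristic polynomial* of $G$.

### 2.2. Assignment Problem

A *plant* is a matrix $P\in\mathcal F^{n\times m}$. A *controller* of $P$ is any $C\in\mathcal F^{m\times n}$ with $\det(E_n+PC)\ne0$. The closed loop is
$$
H(P,C)=\begin{bmatrix}(E_n+PC)^{-1}&-P(E_m+CP)^{-1}\\ C(E_n+PC)^{-1}&(E_m+CP)^{-1}\end{bmatrix}.
$$
The plant is *stabilizable* if some closed loop is over $\mathcal A$. Given a prime ideal $\mathcal Z$, a matrix is *causal* if it is over the localization $\mathcal A_{\mathcal Z}$. For polynomial rings we take $\mathcal Z=(z_1,\dots,z_d)$.

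**Definition 2.1.** Let $r\ge1$. A nonzero $f\in\mathcal A$ is *$r$-assignable* if there is a controller $C$ with
$$
f\in\Lambda(H(P,C))\quad\text{and}\quad f^r\in\chi(H(P,C)).
$$
We call $r$ the *multiplicity*, and say *assignable* for $1$-assignable.

An $r$-assignable element is also $(r+1)$-assignable. Over a unique factorization domain, Theorem 4.1 will show that the assignable elements are exactly the closed-loop characteristic polynomials.

Write $P=ND^{-1}$ with $N,D$ over $\mathcal A$, and put $T=[N^t\ D^t]^t$. Let $\mathcal I$ be the family of $m$-element subsets of $\{1,\dots,m+n\}$. For $I\in\mathcal I$, let $\Delta_I$ be the $m\times(m+n)$ matrix that selects the rows in $I$, and put $t_I=\det(\Delta_IT)$.

## 3. Previous Results

### 3.1. Stabilizability in terms of Quotient Ideals

Following [11], define the *full-size minor ideal* $\mathfrak t$ and the ideal $\mathfrak q$ by
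$$
\mathfrak t=\sum_{I\in\mathcal I}(t_I),\qquad \mathfrak q=\sum_{I\in\mathcal I}((t_I):\mathfrak t).
$$
Since $((t_I):\mathfrak t)=t_I\mathfrak t^{-1}$, we have $\mathfrak q=\mathfrak t\,\mathfrak t^{-1}$. This ideal does not depend on the fraction $ND^{-1}$.

**Theorem 3.1** ([11, Theorem 6.1 and Proposition 6.5]). *A causal plant is stabilizable if and only if $\mathfrak q=\mathcal A$. Over a unique factorization domain, $\mathfrak q$ is generated by the reduced minors $t_I/\gcd_J t_J$.*

If $I$ indexes the rows of $D$, then $((t_I):\mathfrak t)=\chi(P)$, and the generalized elementary factor of [11, 12] with respect to $I$ is $\Lambda(P)$. Definition 2.1 thus imposes conditions on these two invariants of the closed loop.

### 3.2. Results from Commutative Algebra

Integral closure of ideals commutes with localization. An element of a local domain is integral over an ideal $\mathfrak b$ if and only if it lies in $\mathfrak b\mathcal V$ for every valuation ring $\mathcal V$ of the fraction field that dominates the domain [8, Chapters 1 and 6]. We also need two deeper results.

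**Theorem 3.2** (Briançon–Skoda bounds; [7, Theorem 4.13], [10], [8, Section 13.3]). *Let $\mathcal A$ be a ring of fractions of a finitely generated $k$-domain. There is an integer $e\ge1$ such that*
$$
\overline{\mathfrak b^e}\subset\mathfrak b\quad\text{for every ideal }\mathfrak b\text{ of }\mathcal A.\tag{3.1}
$$
*If $\mathcal A$ is regular of dimension at most $d$, where $d\geq 1$, then $e=d$ will do.*

**Theorem 3.3** (Generalized principal ideal theorem; [6], see also [4]). *Let $(\mathcal R,\mathfrak n)$ be a Noetherian local domain containing a field, $L$ a finitely generated $\mathcal R$-module, and $x\in\mathfrak nL$. Then the ideal $\{\varphi(x)\mid\varphi\in\operatorname{Hom}(L,\mathcal R)\}$ has height at most $\operatorname{rank}L$.*

## 4. Closed-Loop Characteristic Ideals

The following theorem gives the meaning of $\mathfrak q$ for an arbitrary plant.

**Theorem 4.1.**

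(i) *We have $\mathfrak q=\sum_C\chi(H(P,C))$, where $C$ runs over all controllers. Thus the assignable elements lie in $\mathfrak q$ and generate it.*

(ii) *Let $\mathcal A$ be a unique factorization domain. A nonzero $f\in\mathcal A$ is assignable if and only if it is the characteristic polynomial of some closed loop.*

To prove it, we replace controllers by projectors. A *projector* is a matrix $\Pi=TY$ with $Y\in\mathcal F^{m\times(m+n)}$ and $YT=E_m$. Equivalently, it is an idempotent matrix with the same column space as $T$. An $\mathcal F$-linear combination of projectors whose coefficients sum to $1$ is again a projector.

A controller $C$ gives the projector
$$
\Pi_C=\begin{bmatrix}P\\E_m\end{bmatrix}(E_m+CP)^{-1}\begin{bmatrix}C&E_m\end{bmatrix},
$$
and
$$
H(P,C)=\begin{bmatrix}E_n&0\\0&0\end{bmatrix}+\begin{bmatrix}-E_n&0\\0&E_m\end{bmatrix}\Pi_C .
$$
Hence $H(P,C)$ and $\Pi_C$ have the same ideals $\Lambda$ and $\chi$.

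**Lemma 4.2.** *For every projector $\Pi$ there is a controller $C$ such that $\Pi_C-\Pi$ is over $\mathcal A$. If $P$ and $\Pi$ are causal, then $C$ can be chosen causal.*

*Proof.* Write $\Pi=[P^t\ E_m]^t[U\ V]$, so that $UP+V=E_m$. If $V$ is nonsingular, then $C=V^{-1}U$ satisfies $E_m+CP=V^{-1}$ and $\Pi_C=\Pi$.

In general, take a nonzero $b\in\Lambda(P)$. For $R\in k^{m\times n}$, replace $(U,V)$ by $(U+b^2R,\ V-b^2RP)$. This gives a projector that differs from $\Pi$ by a matrix over $\mathcal A$. As a polynomial in the entries of $R$, the determinant of $V-b^2RP$ is nonzero, since it equals $1$ at $R=-U/b^2$. As $k$ is infinite, it is nonzero at some $R$ over $k$.

In the causal case, take $b\notin\mathcal Z$ and apply the same argument in the residue field of $\mathcal A_{\mathcal Z}$. The new $V$ is then invertible over $\mathcal A_{\mathcal Z}$. ∎

**Note 4.3.** By this lemma, $f$ is $r$-assignable if and only if some projector satisfies $f\in\Lambda(\Pi)$ and $f^r\in\chi(\Pi)$. If $f\notin\mathcal Z$, such a projector is causal. So in all our existence results, the controller can be chosen causal whenever $P$ is causal and $f\notin\mathcal Z$.

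The next lemma is the projector form of the product formula [11, Proposition 5.13].

**Lemma 4.4.** *Let $\Pi=TY$ be a projector, and put $y_J=\det(Y\Delta_J^t)$ for $J\in\mathcal I$. Then $\sum_Jt_Jy_J=1$, and*
$$
g\in\chi(\Pi)\iff gy_J\in\mathfrak t^{-1}\ \text{ for all }J\in\mathcal I.
$$

*Proof.* The first identity is the Binet–Cauchy formula for $YT=E_m$. For the second, we show that the products $t_Iy_J$ generate $M(\Pi)$. They belong to it, being the $m\times m$ minors of $\Pi$. For a square matrix $\Xi$ of indeterminates,
$$
\det(E_{m+n}+\Xi\Pi)=\det(E_m+Y\Xi T)=\det\bigl(Y(E_{m+n}+\Xi)T\bigr).
$$
Up to sign, $1$ and every minor of $\Pi$ occur as coefficients on the left. By the Binet–Cauchy formula, every coefficient on the right is an integer combination of the $t_Iy_J$. ∎

For $t_I\ne0$ we define the projector
$$
\Pi_I=T(\Delta_IT)^{-1}\Delta_I .
$$
It has $y_I=1/t_I$ and $y_J=0$ for $J\ne I$. Therefore $\chi(\Pi_I)=t_I\mathfrak t^{-1}$.

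*Proof of Theorem 4.1.* (i) If $g\in\chi(\Pi)$, then $g=\sum_Jt_J(gy_J)\in\mathfrak q$ by Lemma 4.4. Conversely, the ideals $\chi(\Pi_I)$ sum to $\mathfrak q$, and Lemma 4.2 realizes each of them by a controller.

(ii) Only the "only if" part needs proof. An assignable $f$ is a multiple of the characteristic polynomial of some projector. So it suffices, given a projector $\Pi$ and a prime element $p$, to find a projector $\Pi^*$ with $\chi(\Pi^*)=p\,\chi(\Pi)$.

Let $\mathcal V=\mathcal A_{(p)}$, a discrete valuation ring. The column space of $T$ meets $\mathcal V^{m+n}$ in a direct summand. Hence, in a suitable basis of $\mathcal V^{m+n}$,
$$
\Pi=\begin{bmatrix}E_m&Q\\0&0\end{bmatrix},
$$
with $Q$ in Smith–McMillan form. The exponent of $p$ in $\chi(\Pi)$ is the sum of the pole orders of the diagonal entries of $Q$.

Let $\ell\ge0$ be the pole order of $Q_{11}$. Let $B$ be the matrix that, in this basis, has entry $1$ at the place of $Q_{11}$ and $0$ elsewhere. Choose $h\in\mathcal A\setminus(p)$ such that $hB$, written in the original basis, is over $\mathcal A$. Then $\Pi^*=\Pi+hp^{-\ell-1}B$ is a projector. The exponent of $p$ has risen by exactly one. The exponents of the other primes are unchanged, since the added matrix has no pole at them. ∎

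## 5. Assignability in terms of Powers of $\mathfrak q$

We begin with an example in which the assignable elements do not fill $\mathfrak q$.

**Example 5.1.** Let $k$ have characteristic zero and $\mathcal A=k[z_1,z_2]$. Put $x_1=z_1-2$ and $x_2=z_2-5$, and consider the causal $2\times2$ plant with
$$
T=\begin{bmatrix}x_1^2&0\\x_1x_2&x_1^3\\x_2^2&-x_1^2x_2\\0&x_2^3\end{bmatrix}.
$$
Its minors $t_{12},t_{13},t_{14},t_{23},t_{24},t_{34}$ are
$$
x_1^5,\quad -x_1^4x_2,\quad x_1^2x_2^3,\quad -2x_1^3x_2^2,\quad x_1x_2^4,\quad x_2^5 .
$$
Thus $\mathfrak t^{-1}=\mathcal A$ and $\mathfrak q=(x_1,x_2)^5$.

Suppose that $f=x_1^5+x_2^5\in\mathfrak q$ is assignable. By Lemma 4.4, the elements $c_J=fy_J$ are polynomials and $f=\sum_Jc_Jt_J$. Comparing terms of degree five in $x_1,x_2$, we find that at $x_1=x_2=0$ we have $c_{12}=c_{34}=1$, while the other $c_J$ vanish. This contradicts the Plücker relation
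$$
c_{12}c_{34}-c_{13}c_{24}+c_{14}c_{23}=0 .
$$
For $k=\mathbb R$, the polynomial $f$ has no zero in the closed unit bidisc, so it is a legitimate design target. ∎

Our first main result shows that a fixed power of $\mathfrak q$ removes this obstruction.

**Theorem 5.2.** *Let $\mathcal A$ be an integrally closed ring of fractions of a finitely generated $k$-domain. Suppose that $\mathcal F$ has transcendence degree $d\ge2$ over $k$, and let $e$ satisfy (3.1). Then, for every plant, every nonzero $f\in\overline{\mathfrak q^e}$ is $(d-1)$-assignable.*

Neither $e$ nor the multiplicity depends on the plant or on its size. Combining this with Theorems 3.2 and 4.1(ii) gives the following.

**Corollary 5.3.** *Let $\mathcal A$ be $k[z_1,\dots,z_d]$ with $d\ge2$, or a ring of fractions of it. For every plant and every nonzero $f\in\mathfrak q^d$, the element $f$ is $(d-1)$-assignable, and $f^{d-1}$ is a closed-loop characteristic polynomial. In particular, for $d=2$ every nonzero element of $\mathfrak q^2$ is a closed-loop characteristic polynomial.*

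The corollary covers the ring of real rational functions without poles in the closed unit polydisc. There it prescribes the unstable part of the closed loop for plants that cannot be stabilized.

The proof of Theorem 5.2 rests on two intermediate results. The first is a local criterion, in which each constant row of the controller lowers the multiplicity by one. The second shows that all but $d-1$ rows can be taken constant.

### 5.1. A Local Criterion

Let $0\le s<m$, and let $X\in k^{s\times(m+n)}$ have rank $s$. Denote by $\mathfrak t_X$ the ideal generated by the determinants $\det(KT)$, where $K\in k^{m\times(m+n)}$ has $X$ as its first $s$ rows. Then $\mathfrak t_X\subset\mathfrak t$, with equality when $s=0$.

**Proposition 5.4.** *Let $\mathcal A$ be integrally closed, and put $\mathfrak b=\mathfrak t_X\mathfrak t^{-1}$. Suppose that a nonzero $f\in\mathcal A$ lies in $\mathfrak b_{\mathfrak m}$ for every maximal ideal $\mathfrak m\supset\mathfrak q$. Then $f$ is $(m-s)$-assignable.*

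*Proof.* Put $r=m-s$. For an invertible constant matrix $U$, replacing $T$ by $UT$ and each projector $\Pi$ by $U\Pi U^{-1}$ preserves $\mathfrak t$, $\Lambda(\Pi)$ and $\chi(\Pi)$. So we may assume $X=[E_s\ 0]$. Then $\mathfrak t_X$ is generated by the $t_I$ with $I$ in
$$
\mathcal I'=\{I\in\mathcal I\mid I\supset\{1,\dots,s\},\ t_I\ne0\}.
$$

*Step 1. Every nonzero $g\in\mathfrak b$ is $r$-assignable.* Write $g=\sum_{I\in\mathcal I'}\rho_It_I$ with $\rho_I\in\mathfrak t^{-1}$, and consider the projector
$$
\Pi=g^{-1}\sum_{I\in\mathcal I'}\rho_It_I\Pi_I=TY .
$$
The $(i,j)$-entry of $t_I\Pi_I$ is zero if $j\notin I$. If $j\in I$, Cramer's rule shows that it is the determinant obtained from $\Delta_IT$ by putting row $i$ of $T$ in place of row $j$ of $T$. So this entry always lies in $\mathfrak t$, and it lies in $\mathfrak t_X$ if $j>s$. For $i\le s$ it equals $t_I$ when $j=i$, and $0$ otherwise. Consequently $g\in\Lambda(\Pi)$, and
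$$
\Pi=\begin{bmatrix}E_s&0\\ *&\Pi'\end{bmatrix},\qquad\text{where $g\Pi'$ has entries in }\mathfrak b .
$$

For $I\in\mathcal I'$ and $J\in\mathcal I$, the minor $t_Iy_J$ of $\Pi$ is therefore zero or an $r\times r$ minor of $\Pi'$. Hence
$$
g^ry_J\,\mathfrak t_X\subset\mathfrak b^r\subset\mathfrak b=\mathfrak t_X\mathfrak t^{-1}.
$$
Multiplying by $\mathfrak t$ gives $(g^ry_J\mathfrak t)\,\mathfrak t_X\subset\mathfrak t_X$. The ideal $\mathfrak t_X$ is nonzero and finitely generated, so every element of $g^ry_J\mathfrak t$ is integral over $\mathcal A$, and hence lies in $\mathcal A$. By Lemma 4.4, $g^r\in\chi(\Pi)$.

*Step 2. Patching.* The hypothesis says that $(\mathfrak b:f)+\mathfrak q=\mathcal A$. Write $1=u+w$ with $uf\in\mathfrak b$ and $w\in\mathfrak q$. Write $w=\sum_{t_I\ne0}\sigma_It_I$ with $\sigma_I\in\mathfrak t^{-1}$, and put
$$
B=\sum_{t_I\ne0}\sigma_It_I\Pi_I ,
$$
which is a matrix over $\mathcal A$. If $u=0$, then $B$ is a projector and we are done.

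Otherwise, let $\Pi$ be the projector of Step 1 for $g=uf$. Then $\Pi^*=u\Pi+B$ is a projector with $f\in\Lambda(\Pi^*)$ and $\chi(\Pi^*)=\chi(u\Pi)$. A $j\times j$ minor of $u\Pi$ has the form $u^j\mu$, where $\mu$ is a $j\times j$ minor of $\Pi$. By Step 1, $(uf)^{\min(j,r)}\mu\in\mathcal A$. Hence $f^ru^j\mu\in\mathcal A$, and so $f^r\in\chi(\Pi^*)$. ∎

### 5.2. General Constant Rows

**Lemma 5.5.** *Let $\mathcal F$ have transcendence degree $d$ over $k$, with $2\le d\le m$, and put $s=m-d+1$. For each nonzero $f\in\mathcal A$ there is $X\in k^{s\times(m+n)}$ of rank $s$ such that $\mathfrak t_X\mathcal V=\mathfrak t\mathcal V$ for every valuation ring $\mathcal V$ of $\mathcal F$ that contains $\mathcal A$ and in which $f$ is not a unit.*

*Proof.* For each $I$ with $t_I\ne0$, let $\mathcal B_I\subset\mathcal F$ be the $k$-algebra generated by $f$ and all the ratios $t_J/t_I$. It is a domain of dimension at most $d$. So the set $V_I$ of $\bar k$-points of $\mathcal B_I/(f)$ has dimension at most $d-1$. The matrix $T_I=T(\Delta_IT)^{-1}$ is over $\mathcal B_I$ and satisfies $\Delta_IT_I=E_m$.

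For $\xi\in V_I$, the linear map $X\mapsto XT_I(\xi)$ is onto $\bar k^{s\times m}$. In that space the matrices of rank less than $s$ have codimension $m-s+1=d$. Hence
$$
\{(\xi,X)\in V_I\times\bar k^{s\times(m+n)}\mid\operatorname{rank}XT_I(\xi)<s\}
$$
has dimension less than $s(m+n)$, and its projection to the second factor is not dense. As $k$ is infinite, some $X$ over $k$ of rank $s$ avoids these projections for all $I$. By the Nullstellensatz, $f$ and the $s\times s$ minors of $XT_I$ generate the unit ideal of $\mathcal B_I$.

Now let $\mathcal V$ be as in the statement, and choose $I$ with $\mathfrak t\mathcal V=t_I\mathcal V$. Then $\mathcal B_I\subset\mathcal V$, so $XT_I$ has rank $s$ over the residue field of $\mathcal V$. Since $\Delta_IT_I=E_m$, we can append $m-s$ rows of $\Delta_I$ to $X$ to get a matrix $K$ with $\det(KT_I)$ a unit of $\mathcal V$. Then $\det(KT)=t_I\det(KT_I)$ lies in $\mathfrak t_X$ and generates $\mathfrak t\mathcal V$. ∎

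### 5.3. Proof of Theorem 5.2

By (3.1), $f\in\mathfrak q$. If $m\le d-1$, apply Proposition 5.4 with $s=0$.

Otherwise, take $X$ from Lemma 5.5 and put $\mathfrak b=\mathfrak t_X\mathfrak t^{-1}$. Let $\mathfrak m\supset\mathfrak q$ be a maximal ideal, so that $f\in\mathfrak m$. For every valuation ring $\mathcal V$ of $\mathcal F$ dominating $\mathcal A_{\mathfrak m}$, the lemma gives $\mathfrak b\mathcal V=\mathfrak q\mathcal V$. Hence $f\in\mathfrak q^e\mathcal V=\mathfrak b^e\mathcal V$. It follows that
$$
f\in\overline{\mathfrak b^e\mathcal A_{\mathfrak m}}=\bigl(\overline{\mathfrak b^e}\bigr)_{\mathfrak m}\subset\mathfrak b_{\mathfrak m}.
$$
Proposition 5.4 now applies, with $m-s=d-1$. ∎

### 5.4. Relation to Static Output Feedback

In two variables, only the elements of $\mathfrak q\setminus\mathfrak q^2$ remain undecided. Deciding them includes the classical problem of pole placement by *static* output feedback [3].

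**Proposition 5.6.** *Let $N_1D_1^{-1}$ be a strictly proper, right-coprime fraction over $k[\tau]$. Suppose that $D_1$ is column reduced, with column degrees $\nu_j$ of sum $\nu$. Define a plant over $k[z_1,z_2]$ by substituting $\tau=z_1/z_2$ in $[N_1^t\ D_1^t]^t$ and multiplying column $j$ by $z_2^{\nu_j}$. Let $\phi\in k[\tau]$ have degree $\nu$. Then $f=z_2^\nu\phi(z_1/z_2)$ is assignable if and only if $\det(D_1+KN_1)$ is a nonzero scalar multiple of $\phi$ for some constant matrix $K$.*

*Proof.* The $t_J$ are forms of degree $\nu$. By coprimeness and column reducedness they have no common factor, so $\mathfrak t^{-1}=\mathcal A$. Given $K$, the matrix $Y=(D+KN)^{-1}[K\ E_m]$ has all $fy_J$ constant, so $f$ is assignable by Lemma 4.4.

Conversely, let $f$ be assignable. Then $f=\sum_Jc_Jt_J$ with polynomials $c_J=fy_J$, and taking terms of degree $\nu$ gives $f=\sum_Jc_J(0)t_J$. The nonzero vector $(c_J(0))$ satisfies the Plücker relations, so it consists of the full-size minors of a constant matrix $[K_1\ K_2]$. Thus $f=\det(K_1N+K_2D)$. On $z_2=0$ the matrix $N$ vanishes and $f$ does not vanish identically, so $K_2$ is invertible. Take $K=K_2^{-1}K_1$. ∎

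## 6. Assignability in terms of Rank Deficiency

In this section $k$ has characteristic zero and $\mathcal A=k[z_1,\dots,z_d]$. We consider plants that have a fraction with the following property.

**(F)** The matrix $T(\zeta)$ has rank $m$ for all but finitely many $\zeta\in\bar k^d$.

For $d\ge2$ the $t_I$ then have no common factor, so $\mathfrak t^{-1}=\mathcal A$ and $\mathfrak q=\mathfrak t$. Put
$$
\kappa=\max_{\zeta\in\bar k^d}\bigl(m-\operatorname{rank}T(\zeta)\bigr).
$$

Our second main result is the following.

**Theorem 6.1.** *Let $d\ge3$, and suppose that (F) holds.*

(i) *Every nonzero element of $\mathfrak q$ is $\max(1,\kappa)$-assignable.*

(ii) *If $\kappa\ge2$, every power of $\mathfrak q$ contains a nonzero element that is not assignable.*

(iii) *If $1\le r<\kappa$ and $2r+2<d$, every power of $\mathfrak q$ contains a nonzero element that is not $r$-assignable.*

Thus all nonzero elements of $\mathfrak q$ are closed-loop characteristic polynomials if $\kappa\le1$, while no power of $\mathfrak q$ has this property if $\kappa\ge2$. If $d>2\kappa\ge2$, the least multiplicity valid on some power of $\mathfrak q$ is exactly $\kappa$.

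**Example 6.2.** Put $x_i=z_i-3$. Let $T$ be the $(m+d-1)\times m$ matrix of multiplication by $x_1+x_2\tau+\dots+x_d\tau^{d-1}$ on polynomials in $\tau$ of degree less than $m$. It has rank $m$ except at $x=0$, where it vanishes. So (F) holds and $\kappa=m$. The last $m$ rows have determinant $x_d^m$, so the plant is causal. For $d=3$ and $m=2$,
$$
N=\begin{bmatrix}x_1&0\\x_2&x_1\end{bmatrix},\qquad D=\begin{bmatrix}x_3&x_2\\0&x_3\end{bmatrix}.
$$
The proof below shows that, for this plant, $x_1^a+x_2^b+x_3^{ab+1}$ is not assignable for any coprime $a,b\ge2$. These polynomials lie in arbitrarily high powers of $\mathfrak q$. For $k=\mathbb R$ they have no zeros in the closed unit polydisc, because $2\le|x_i|\le4$ there. ∎

**Corollary 6.3.** *Let $r(d)$ be the least $r$ such that, for every plant over $k[z_1,\dots,z_d]$, all nonzero elements of some power of $\mathfrak q$ are $r$-assignable. Then $r(2)=1$, $r(3)=2$, and*
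$$
\max\bigl(2,\lceil d/2\rceil-1\bigr)\le r(d)\le d-1\qquad(d\ge3).
$$

*Proof.* The upper bounds are Corollary 5.3. For the lower bounds, apply Theorem 6.1(ii) and (iii) to Example 6.2 with $m=d-1$. ∎

The proof of Theorem 6.1 needs one local result.

### 6.1. Factorizations over a Local Ring

Let $d\ge3$, and let $(\mathcal O,\mathfrak n)$ be the local ring of $\bar k[x_1,\dots,x_d]$ at the origin. For a nonzero $\alpha\in k$, consider the polynomials
$$
g=\alpha x_1^a+x_2^b+x_3^{ab+1}\qquad(a,b\ge2\text{ coprime}),\tag{6.1}
$$
$$
g=\alpha x_1^a+x_2^a+\dots+x_d^a\qquad(a\ge2).\tag{6.2}
$$
Both are irreducible over $\bar k$. For (6.1), apply Eisenstein's criterion at the irreducible polynomial $\alpha x_1^a+x_2^b$. For (6.2), note that it defines a smooth projective hypersurface of positive dimension.

**Lemma 6.4.** *Let $G$ and $T_0$ be matrices over $\mathcal O$ with $GT_0=gE_\kappa$, where all entries of $T_0$ lie in $\mathfrak n$. Let $\rho$ be the rank of $G$ over the domain $\mathcal O/(g)$, and suppose that $\rho<\kappa$.*

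(i) *If $g$ is given by (6.1), then $\rho\ge2$.*

(ii) *If $g$ is given by (6.2), then $d\le2\rho+2$.*

*Proof.* (i) We first recall why $\mathcal B=\bar k[x]/(g)$ is factorial [14]. The element $x_3$ is prime in $\mathcal B$, since $\alpha x_1^a+x_2^b$ is irreducible. After inverting $x_3$, put $\xi_1=x_1/x_3^b$ and $\xi_2=x_2/x_3^a$. The relation $g=0$ becomes $x_3=-\alpha\xi_1^a-\xi_2^b$. So $\mathcal B[1/x_3]$ is a ring of fractions of a polynomial ring, and $\mathcal B$ is factorial by Nagata's criterion. Hence its localization $\mathcal O/(g)$ is factorial.

Suppose that $\rho\le1$. Over a factorial ring, a matrix of rank one is a column times a row: take as the column a vector with no common factor that spans the column space. Lifting to $\mathcal O$, we can write $G=G_1+gR$ with $\operatorname{rank}G_1\le\rho$. Then
$$
G_1T_0=g(E_\kappa-RT_0).
$$
The right side has rank $\kappa$, because $RT_0$ has entries in $\mathfrak n$. This contradicts $\rho<\kappa$.

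(ii) Let $\Sigma$ be the irreducible hypersurface $g=0$ in an affine neighborhood of the origin on which $G$ is regular. Let $\Gamma\subset\Sigma\times\mathbb P^{\kappa-1}$ be the closure of
$$
\{(\xi,\lambda)\mid\operatorname{rank}G(\xi)=\rho,\ \lambda G(\xi)=0\},
$$
where $\lambda$ is a row vector. This set is a projective bundle over a dense open subset of $\Sigma$. So $\Gamma$ is irreducible of dimension $(d-1)+(\kappa-1-\rho)$.

The projection $\Gamma\to\Sigma$ is proper and dominant, so $\Gamma$ contains a point $(0,\lambda)$. By the theorem on the dimension of fibers, the fiber of $\Gamma\to\mathbb P^{\kappa-1}$ over $\lambda$ has an irreducible component $W\subset\Sigma$ through the origin, of dimension
$$
w\ge d-1-\rho .
$$
Let $\mathfrak p\subset\mathcal O$ be the prime ideal of $W$. The entries of $\lambda G$ lie in $\mathfrak p$. Since $\lambda$ is a nonzero constant vector and $g\lambda=(\lambda G)T_0$, we get $g\in\mathfrak n\mathfrak p$.

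The ring $\mathcal R=\mathcal O/\mathfrak p$ is a local domain of dimension $w$. The $\mathcal R$-module $L=\mathfrak p/\mathfrak p^2$ has rank $d-w$, because $\mathcal O_{\mathfrak p}$ is regular of that dimension. The class of $g$ lies in $\mathfrak nL$. Each partial derivative induces an $\mathcal R$-linear map $L\to\mathcal R$, and these maps send $g$ to nonzero scalar multiples of $x_1^{a-1},\dots,x_d^{a-1}$. These elements generate an ideal of height $w$ in $\mathcal R$. Theorem 3.3 gives $w\le d-w$. Hence $d-1-\rho\le d/2$, as claimed. ∎

### 6.2. Proof of Theorem 6.1

(i) Put $r=\max(1,\kappa)$ and $s=m-r$. At each of the finitely many zeros $\zeta$ of $\mathfrak t$, we have $\operatorname{rank}T(\zeta)\ge s$. So a general $X\in k^{s\times(m+n)}$ has rank $s$ and satisfies $\operatorname{rank}XT(\zeta)=s$ at all of them. As before, we may assume $X=[E_s\ 0]$.

Let $\mathfrak m\supset\mathfrak q$ be a maximal ideal. Invertible column operations over $\mathcal A_{\mathfrak m}$ bring $T$ to the form
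$$
\begin{bmatrix}E_s&0\\ *&T'\end{bmatrix}.
$$
Both $\mathfrak t_{\mathfrak m}$ and $(\mathfrak t_X)_{\mathfrak m}$ are generated by the $r\times r$ minors of $T'$. Hence $(\mathfrak t_X\mathfrak t^{-1})_{\mathfrak m}=\mathfrak q_{\mathfrak m}$, and Proposition 5.4 applies.

(ii) and (iii). In case (ii) put $r=1$, so that $r<\kappa$ in both cases. Fix $j\ge1$.

*Choice of $f$.* After a linear change of variables over $k$, we may assume that $z_1$ takes distinct values at the zeros of $\mathfrak t$. Let $\zeta$ be a zero with $\operatorname{rank}T(\zeta)=m-\kappa$. Put $x_i=z_i-\zeta_i$, let $(\mathcal O,\mathfrak n)$ be as in Section 6.1, and let $\mathfrak m=\mathfrak n\cap\mathcal A$. By (F), the ideal $\mathfrak q\mathcal O$ is $\mathfrak n$-primary.

Take $g$ of the form (6.1) in case (ii) and (6.2) in case (iii), with exponents so large that $g\in\mathfrak q^j\mathcal O$. Choose $\alpha$ so that $g$ vanishes at no other zero of $\mathfrak t$. This is possible because $x_1\ne0$ at each such zero, so each excludes at most one value of $\alpha$.

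Let $g_1\in\mathcal A$ be the product of the conjugates of $g$ under the $k$-embeddings of $k(\zeta)$ into $\bar k$. The conjugates of $\zeta$ are zeros of $\mathfrak t$, so every factor other than $g$ is nonzero at $\zeta$. Hence $g_1\mathcal O=g\mathcal O$. As $\mathcal O$ is faithfully flat over $\mathcal A_{\mathfrak m}$, we get $g_1\in\mathfrak q^j\mathcal A_{\mathfrak m}$. Multiplying by a suitable element of $\mathcal A\setminus\mathfrak m$, we obtain
$$
f\in\mathfrak q^j\quad\text{with}\quad f\mathcal O=g\mathcal O .
$$

*The element $f$ is not $r$-assignable.* Suppose that a projector $\Pi=TY$ satisfies $f\in\Lambda(\Pi)$ and $f^r\in\chi(\Pi)$. For every $I\in\mathcal I$,
$$
t_I\,(fY)=\operatorname{adj}(\Delta_IT)\,\Delta_I\,(f\Pi).\tag{6.3}
$$
So the entries of $fY$ lie in $\mathfrak t^{-1}=\mathcal A$. Every $(r+1)\times(r+1)$ minor of $f\Pi$ lies in $f^{r+1}M(\Pi)\subset f\mathcal A$. Thus $f\Pi$ has rank at most $r$ over $\mathcal O/(g)$. Some $t_I$ is not in $g\mathcal O$, because $\mathfrak t\mathcal O$ is $\mathfrak n$-primary. By (6.3), $fY$ also has rank at most $r$ over $\mathcal O/(g)$.

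Let the columns of $V_0\in\bar k^{m\times\kappa}$ be a basis of the kernel of $T(\zeta)$, and let $U_0$ be a constant left inverse of $V_0$. Put
$$
T_0=TV_0,\qquad G=(g/f)\,U_0\,(fY).
$$
Since $g/f$ is a unit of $\mathcal O$, both matrices are over $\mathcal O$. The entries of $T_0$ lie in $\mathfrak n$, and $GT_0=gE_\kappa$. The rank $\rho$ of $G$ over $\mathcal O/(g)$ satisfies $\rho\le r<\kappa$. Lemma 6.4 gives $r\ge2$ in case (ii) and $d\le2r+2$ in case (iii). Each is a contradiction. ∎

## 7. Concluding Remarks

The ideal $\mathfrak q$ of [11] is the sum of the closed-loop characteristic ideals (Theorem 4.1). Over polynomial rings in characteristic zero, every nonzero element of $\mathfrak q^2$ is a closed-loop characteristic polynomial in two variables, and the exponent $2$ is optimal (Corollary 5.3 and Example 5.1). In three or more variables, no power of $\mathfrak q$ has this property in general (Theorem 6.1).

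Two quantitative points remain open. For $d\ge4$ we have determined the optimal multiplicity $r(d)$ only within the linear bounds of Corollary 6.3. For $d\ge3$ we do not know whether the power $\mathfrak q^d$ in Corollary 5.3 can be lowered.

## References

1. M. Bisiacco, E. Fornasini and G. Marchesini, Dynamic regulation of 2D systems: a state-space approach, *Linear Algebra Appl.* 122–124 (1989), 195–218.
2. F. M. Brasch and J. B. Pearson, Pole placement using dynamic compensators, *IEEE Trans. Automat. Control* 15 (1970), 34–43.
3. R. W. Brockett and C. I. Byrnes, Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint, *IEEE Trans. Automat. Control* 26 (1981), 271–284.
4. W. Bruns, The Eisenbud–Evans generalized principal ideal theorem and determinantal ideals, *Proc. Amer. Math. Soc.* 83 (1981), 19–24.
5. D. Eisenbud, Homological algebra on a complete intersection, with an application to group representations, *Trans. Amer. Math. Soc.* 260 (1980), 35–64.
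6. D. Eisenbud and E. G. Evans, A generalized principal ideal theorem, *Nagoya Math. J.* 62 (1976), 41–53.
7. C. Huneke, Uniform bounds in Noetherian rings, *Invent. Math.* 107 (1992), 203–223.
8. C. Huneke and I. Swanson, *Integral Closure of Ideals, Rings, and Modules*, Cambridge University Press, 2006.
9. Z. Lin, Feedback stabilizability of MIMO $n$-D linear systems, *Multidimens. Systems Signal Process.* 9 (1998), 149–172.
10. J. Lipman and A. Sathaye, Jacobian ideals and a theorem of Briançon–Skoda, *Michigan Math. J.* 28 (1981), 199–222.
11. K. Mori, Elementary factors and reduced minors for linear systems over commutative rings, arXiv:math/0003064 (2000).
12. K. Mori and K. Abe, Feedback stabilization over commutative rings: further study of the coordinate-free approach, arXiv:math/9902124 (1999).
13. A. Quadrat, A lattice approach to analysis and synthesis problems, *Math. Control Signals Systems* 18 (2006), 147–186.
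14. P. Samuel, *Lectures on Unique Factorization Domains*, Tata Institute of Fundamental Research, 1964.
15. M. Šebek, Polynomial approach to pole placement in MIMO $n$-D systems, *Kybernetika* 25 (1989), no. 4, 271 ff.
16. A. Simis, B. Ulrich and W. V. Vasconcelos, Rees algebras of modules, *Proc. London Math. Soc.* 87 (2003), 610–646.
17. V. R. Sule, Feedback stabilization over commutative rings: the matrix case, *SIAM J. Control Optim.* 32 (1994), 1675–1695.
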